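\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\K}{\mathcal K}
\newcommand{\Lp}{\mathcal L}
\newcommand{\mm}{\mathfrak m}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\low}{low}

\begin{document}
\title{Stability of the reduction of unitary matrices to CMV-like shape through their Hermitian part}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unitary matrix $U$ can be brought to CMV-like shape by block tridiagonalizing only $U+U^H$, starting from $[\B z|U\B z]$. In exact arithmetic the anti-Hermitian part follows. We ask whether it still follows when the Hermitian part is perturbed, and we show that the answer depends on the symmetry of the spectrum about the real axis. For every $U$ of order $n\ge9$ and every $\B z$ causing no breakdown, the first order amplification of errors into the out-of-band entries is at least $10^{-3}\exp(|\im\tr U|/3)$. If the eigenvalue gaps and the spectral components of $\B z$ are bounded below by a power of $1/n$, the amplification is polynomial in $n$ exactly when an explicit ratio of values of the characteristic polynomial is. If eigenvalues and weights are spread evenly and densely enough over a nonsymmetric union of arcs, a Gaussian perturbation of size $\varepsilon$ destroys the band, with high probability, after $\gamma^{-1}\log(1/\varepsilon)+O(\log\log(1/\varepsilon))$ steps, where $\gamma$ is given by a Green function. As a consequence, the Householder version of the reduction is not backward stable.
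\end{abstract}

\noindent{\small{\bf Keywords} CMV matrices, unitary matrices, block Lanczos algorithm, backward stability, orthogonal polynomials on the unit circle, Green function\quad {\bf MSC} 65F15, 65G50}

\section{Introduction}

In the paper \cite{BDG}, Bevilacqua, Del Corso and Gemignani trace the CMV form of a unitary matrix $U$ \cite{BE,CMV,KN} back to a Hermitian computation. If the first two columns of a unitary matrix $Q$ span $\langle\B z,U\B z\rangle$, and $Q$ block tridiagonalizes $U_H:=U+U^H$ without breakdown, then $Q$ also block tridiagonalizes $U-U^H$. This makes the fast methods for Hermitian rank--structured matrices available for unitary ones. The authors give a Householder implementation, which they describe as numerically stable.

That algorithm annihilates entries of $U_H$ only. The zeros of the anti-Hermitian part are never enforced: they are a consequence of an exact identity. It is therefore natural to ask \emph{for which unitary matrices these zeros survive a small perturbation of $U_H$}.

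To our knowledge this question has not been studied. The closest remark is due to Gemignani and Robol \cite{GR}. They extend the construction to block CMV matrices, note that the Lanczos route is not ideal numerically, and turn to a different algorithm. The sensitivity of Krylov subspaces is analyzed in \cite{CGK,PVD}, and Chen and Trogdon \cite{CT}, building on \cite{Kni}, prove that the scalar Hermitian Lanczos process is stable for regular spectral distributions. These works concern the matrix that is being reduced. Our question concerns a second matrix, and it turns out that regularity of the spectrum is not enough. What matters is the position of the reflected eigenvalues $\bar\lambda_k$ relative to the eigenvalues $\lambda_k$.

Let $\kappa$ be the largest factor by which an infinitesimal perturbation of $U_H$ is magnified in the out-of-band blocks of $Q^HUQ$. For every $U$ of order $n\ge9$, and every $\B z$ causing no breakdown, we prove that
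\[
\kappa\ \ge\ 10^{-3}\,r^{-7/4}\exp\Big(\frac{|\im\tr U^r|}{3r}\Big),\qquad r=1,2,\ldots
\]
So if the eigenvalues have a limit distribution which is not symmetric about the real axis, $\kappa$ is exponential in $n$ whatever the starting vector. Conversely, when the eigenvalue gaps and the spectral components of $\B z$ are at least inverse polynomial, asymmetry is the only source of instability. For spectra spread evenly over finitely many arcs we go beyond first order and find the exact exponential rate at which the band is lost. For the upper half circle, errors grow by the factor $3+2\sqrt2$ per step. The phenomenon is easy to miss. The spectra of the circulant generator and of the Fourier matrix, which illustrate the reduction in \cite{BDG}, are symmetric sets, and we show that for a random unitary matrix Gaussian errors grow at most linearly, to first order and in root mean square.

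In Section 2 we derive an exact formula for the propagation of errors and apply it to random unitary matrices. Section 3 contains the lower and upper bounds for the complete reduction. In Section 4 we count the reliable steps for spectra on arcs, and we construct inputs on which the Householder procedure fails. Section 5 lists some open points.

\section{Derivation of the error formula}

Let $U\in\mathbb C^{n\times n}$ be unitary, with orthonormal eigenvectors $\B v_k$, eigenvalues $\lambda_k$ on the unit circle $\mathbb T$, and characteristic polynomial $p(\zeta)=\prod_k(\zeta-\lambda_k)$. Let $\B z$ be a unit vector and $\mu=\sum_k|\B v_k^H\B z|^2\delta_{\lambda_k}$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. In Sections 2 and 3 we assume that $n\ge9$ and that $\B z$ is cyclic for $U$, which means that the exact reduction has no breakdown. We set $J=\lceil n/2\rceil-2$, so that there are $J+2$ diagonal blocks.

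\begin{definition}
For a Hermitian matrix $E$ let $P_j(E)$ be the orthogonal projector onto
\[
\K_j(E)=\mathrm{span}\{(U_H+E)^i\B z,\ (U_H+E)^iU\B z:\ 0\le i<j\},
\]
and write $\K_j,P_j$ when $E=0$. The \emph{leakage} at step $j$ and the \emph{amplification factors} are
\[
\ell_j(E)=\|(I-P_{j+1}(E))\,U\,P_j(E)\|,\qquad
\kappa_j=\limsup_{E\to0}\frac{\ell_j(E)}{\|E\|},\qquad \kappa=\max_{1\le j\le J}\kappa_j .
\]
\end{definition}

The matrix $E$ stands for the backward error of the Hermitian reduction. Suppose that the first $2j$ columns of a unitary $Q$ span $\K_j(E)$ for each $j\le J+1$. Then $\ell_j(E)$ is the norm of the block $(2j+3\colon n,\,1\colon 2j)$ of $Q^HUQ$, and the opposite block has norm at most $\ell_j(E)+\|E\|$. Hence the smallest $F$ making $Q^H(U+F)Q$ block tridiagonal has norm between $\max_j\ell_j(E)$ and $\sqrt n\,(2\max_j\ell_j(E)+\|E\|)$.

Let $\Lp_j=\mathrm{span}\{\zeta^{1-j},\ldots,\zeta^{j}\}$. Every $f\in\Lp_j$ can be written uniquely as $f_0(\zeta+\zeta^{-1})+\zeta f_1(\zeta+\zeta^{-1})$, with polynomials $f_0,f_1$ of degree less than $j$. For any matrix $E$, Hermitian or not, put
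\[
\Phi_Ef=f_0(U_H+E)\B z+f_1(U_H+E)U\B z .
\]
This linear map is characterized by
\begin{equation}\label{char}
\Phi_E1=\B z,\qquad\Phi_E\zeta=U\B z,\qquad\Phi_E\big((\zeta+\zeta^{-1})f\big)=(U_H+E)\Phi_Ef .
\end{equation}
We have $\K_j(E)=\Phi_E\Lp_j$ and $\Phi_0f=f(U)\B z$, so $\|\Phi_0f\|=\|f\|_\mu$. Square brackets denote divided differences, and
\[
(R_\omega f)(\zeta)=\zeta\, f[\zeta,\omega]=\zeta\,\frac{f(\zeta)-f(\omega)}{\zeta-\omega}.
\]
The next identities resemble the Daleckii--Krein formula for the derivative of a matrix function, except that the divided differences involve the reflected eigenvalues.

\begin{lem}\label{ident}
For every matrix $E$ and every Laurent polynomial $f$,
\begin{align}
\Phi_E(\zeta f)-U\Phi_Ef&=\sum_k\B v_k\B v_k^HE\,\Phi_E(R_{\bar\lambda_k}f),\label{id1}\\
\Phi_Ef-f(U)\B z&=\sum_k\B v_k\B v_k^HE\,\Phi_E\big(\zeta f[\zeta,\lambda_k,\bar\lambda_k]\big).\label{id2}
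\end{align}
\end{lem}
\begin{proof}
Drop the index $k$. Since $\zeta^{-1}(\zeta-\lambda)(\zeta-\bar\lambda)=\zeta+\zeta^{-1}-\lambda-\bar\lambda$, the relations \eqref{char} give, for every Laurent polynomial $u$,
\[
\B v^H\Phi_E\big((\zeta-\lambda)(\zeta-\bar\lambda)u\big)=\B v^HE\,\Phi_E(\zeta u),\qquad \B v^H\Phi_E(\zeta-\lambda)=0 .
\]
For $u=f[\zeta,\bar\lambda]$ the argument on the left is $(\zeta-\lambda)(f-f(\bar\lambda))$, which gives \eqref{id1}. For $u=f[\zeta,\lambda,\bar\lambda]$ it is $f-f(\lambda)-f[\lambda,\bar\lambda](\zeta-\lambda)$, which gives \eqref{id2}.
\end{proof}

For $j\le J$ define a linear map from $(\Lp_j,\|\cdot\|_\mu)$ to $\mathbb C^n$ by
\[
M_j(E)f=(I-P_{j+1})\sum_k\B v_k\B v_k^HE\,\Phi_0(R_{\bar\lambda_k}f).
\]
Let $N_j(\omega)$ be the Frobenius norm of $R_\omega$ on $(\Lp_j,\|\cdot\|_\mu)$. Throughout, $G$ is a Gaussian Hermitian (GUE) matrix with entries of variance $1/n$, so that
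\begin{equation}\label{gue}
\Ex\big[(\B v^HG\B u)\,\overline{(\B v'^HG\B u')}\big]=(\B v^H\B v')(\B u'^H\B u)/n .
\end{equation}

\begin{corollary}\label{first}
For $j\le J$ we have $\ell_j(E)=\|M_j(E)\|+O(\|E\|^2)$. The mean square amplification is
\begin{equation}\label{ms}
\bar\kappa_j^{\,2}:=\Ex\|M_j(G)\|_F^2=\frac1n\sum_k\|(I-P_{j+1})\B v_k\|^2\,N_j(\bar\lambda_k)^2,
\end{equation}
and $\kappa_j\le n\bar\kappa_j$. For every $f\in\Lp_j$ with $\|f\|_\mu=1$ and every unit vector $\B y\perp\K_{j+1}$,
\begin{equation}\label{test}
\sum_k|\B v_k^H\B y|^2\,\|R_{\bar\lambda_k}f\|_\mu^2\le4\kappa_j^2 .
\end{equation}
\end{corollary}
\begin{proof}
Since $2j+2<n$, the map $\Phi_0$ is injective on $\Lp_{j+1}$, and $P_{j+1}(E)=P_{j+1}+O(\|E\|)$. Applying $I-P_{j+1}(E)$ to \eqref{id1} gives the expansion. Formula \eqref{ms} follows from \eqref{gue}, and $\kappa_j\le n\bar\kappa_j$ from the triangle and Cauchy--Schwarz inequalities. Let $s^2$ be the sum in \eqref{test} and take $E=\sum_k(\B v_k^H\B y)\B v_k(\Phi_0R_{\bar\lambda_k}f)^H$. Then $\|E\|_F=s$ and $\B y^HM_j(E)f=s^2$. As $E=E_1+iE_2$ with Hermitian $E_1,E_2$ of norm at most $s$, we get $s^2\le2\kappa_js$.
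\end{proof}

We recall some facts from \cite{Simon}. Let $\varphi_0,\ldots,\varphi_{n-1}$ be the orthonormal polynomials of $\mu$, let $\alpha_m$ be its Schur parameters and $\rho_m=(1-|\alpha_m|^2)^{1/2}$. The monic polynomials $\psi_m=\rho_0\cdots\rho_{m-1}\varphi_m$ and $\psi_n=p$ satisfy
\begin{equation}\label{szego}
\psi_{m+1}=\zeta\psi_m-\bar\alpha_m\psi_m^*,\qquad|\psi_m^*(\zeta)|\le|\psi_m(\zeta)|\ \text{ for }|\zeta|\ge1,
\end{equation}
where $\psi_m^*$ is the reversed polynomial and $|\alpha_{n-1}|=1$. With these we can evaluate \eqref{ms} for the customary random test matrix.

\begin{thm}\label{haar}
If $U$ is Haar distributed and $\B z$ is fixed, then for $1\le j\le J$
\[
\Ex\,\bar\kappa_j^{\,2}=\frac{n-2j-2}{n-2j}\Big(j^2-\frac{j(2j^2+1)}{3n}\Big)<j^2 .
\]
\end{thm}
\begin{proof}
Replacing $U$ by $e^{i\phi}U$ leaves $P_{j+1}$ unchanged and turns $N_j(\bar\lambda_k)$ into $N_j(e^{-2i\phi}\bar\lambda_k)$. Averaging over $\phi$, we see that $\Ex\bar\kappa_j^2$ is $(n-2j-2)/n$ times the mean of $\Ex N_j(\omega)^2$ over $\omega\in\mathbb T$.

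The CMV functions $\chi_{2k}=\zeta^{-k}\varphi_{2k}^*$ and $\chi_{2k+1}=\zeta^{-k}\varphi_{2k+1}$, $k<j$, are an orthonormal basis of $\Lp_j$. By \eqref{szego} the vectors $Y_m=(\chi_m(\zeta),\overline{\chi_m(1/\bar\zeta)})^T$ satisfy $Y_{m+1}=Z_m(\zeta)Y_m$, where
\[
Z_m=\frac1{\rho_m}\begin{bmatrix}-\bar\alpha_m&\zeta\\ \zeta^{-1}&-\alpha_m\end{bmatrix}\ (m\text{ even}),\qquad
Z_m=\frac1{\rho_m}\begin{bmatrix}-\alpha_m&1\\1&-\bar\alpha_m\end{bmatrix}\ (m\text{ odd}).
\]
Use the rule $R_\omega(uf)=u(\omega)R_\omega f+fR_\omega u$, with $R_\omega\zeta=\zeta$ and $R_\omega\zeta^{-1}=-\omega^{-1}$. It shows that $R_\omega Y_{m+1}-Z_m(\omega)R_\omega Y_m$ vanishes for odd $m$ and equals $\chi_{m+1}\B e_1-\chi_mZ_m(\omega)\B e_1$ for even $m$. Let $t_{ml}$ be the $(1,1)$ entry of $Z_{m-1}(\omega)\cdots Z_l(\omega)$, with $t_{mm}=1$. Then
\[
R_\omega\chi_m=\sum_{l<m,\ l\text{ even}}(t_{m,l+1}\chi_{l+1}-t_{ml}\chi_l),\qquad
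N_j(\omega)^2=j+\sum_{0\le l<m<2j}|t_{ml}|^2 .
\]
By \cite{KN04} the $\alpha_i$, $i\le n-2$, are independent and rotation invariant, and $|\alpha_i|^2$ has the law $\mathrm{Beta}(1,n-i-1)$. So, applied to an independent vector $(x,y)^T$, the matrix $Z_i(\omega)$ changes the sign of $\Ex(|x|^2-|y|^2)$ and multiplies $\Ex(|x|^2+|y|^2)$ by $\Ex(1+|\alpha_i|^2)\rho_i^{-2}=(n-i)/(n-i-2)$. Therefore
\[
2\,\Ex|t_{ml}|^2=\frac{(n-l)(n-l-1)}{(n-m)(n-m-1)}+(-1)^{m-l}.
\]
The sums over $l$ and $m$ telescope and give $\Ex N_j(\omega)^2=j(3nj-2j^2-1)/(3(n-2j))$.
\end{proof}

\section{Stability and the symmetry of the spectrum}

We measure the asymmetry of the spectrum by
\[
\mm(t)=\max_{|w|=1+t}\frac{|p(\bar w)|}{|p(w)|},\qquad t>0 .
\]
Always $\mm(t)\ge1$, and $\mm(t)=1$ if the spectrum is symmetric about the real axis. Our first bound needs no assumption on the gaps or on the weights, and its constants do not depend on $n$.

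\begin{thm}\label{lower}
Let $U$ be unitary of order $n\ge9$ and let $\B z$ be cyclic. Then $\kappa^4\ge10^{-5}\,t^7\,\mm(t)$ for $0<t\le1/8$. In particular, for every integer $r\ge1$,
\[
\kappa\ \ge\ 10^{-3}\,r^{-7/4}\exp\Big(\frac{|\im\tr U^r|}{3r}\Big).
\]
\end{thm}
\begin{proof}
We begin by showing that
\begin{equation}\label{rho}
\rho_m\ge1/(2\kappa),\qquad0\le m\le2J-2 .
\end{equation}
Let $s=\min(m,J-1)$ and $f=\zeta^{-s}\varphi_{m+1}\in\Lp_J$. Then $\zeta^{s-1}R_\omega f=(\varphi_{m+1}-f(\omega)\zeta^s)/(\zeta-\omega)$ is a polynomial of degree $m$ with the leading coefficient of $\varphi_{m+1}$. Its norm is thus at least $1/\rho_m$, and \eqref{test} gives \eqref{rho}. In particular $\kappa\ge1/2$.

Now let $j=J-2\ge1$ and $m=2j+2$, so that $n-m\in\{5,6\}$. We use \eqref{test} with $f=\zeta^{1-j}\varphi_{m-3}$ and $\B y=U^{-j}\varphi_m(U)\B z$. From $f(\omega)=f-(1-\omega/\zeta)R_\omega f$ we have $|f(\omega)|\le1+2\|R_\omega f\|_\mu$ for $\omega\in\mathbb T$. Hence the polynomial $q(\zeta)=\overline{\varphi_{m-3}(\bar\zeta)}$ satisfies
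\[
\|q\varphi_m\|_\mu=\Big(\sum_k|\B v_k^H\B y|^2|f(\bar\lambda_k)|^2\Big)^{1/2}\le1+4\kappa\le6\kappa .
\]
Let $|w|=1+t$. The polynomials $q[\,\cdot\,,w]$ and $\varphi_m[\,\cdot\,,w]$ are orthogonal to $\varphi_m$. Therefore, with $h(w)=\int\bar\varphi_m(w-\zeta)^{-1}d\mu$,
\[
q(w)h(w)=\int\frac{q\bar\varphi_m}{w-\zeta}\,d\mu,\qquad\varphi_m(w)h(w)=\int\frac{|\varphi_m|^2}{w-\zeta}\,d\mu .
\]
The first integral has modulus at most $6\kappa/t$. The second has modulus at least $1/(2|w|)$, because $\mathrm{Re}\,\frac{w}{w-\zeta}\ge\frac12$ on $\mathbb T$. Thus $|q(w)/\varphi_m(w)|\le12\kappa(1+t)/t$.

On the other hand, \eqref{szego} gives $t\le|\psi_{i+1}/\psi_i|\le2+t$ on the circle of radius $1+t$. Together with \eqref{rho} this yields
\[
\Big|\frac{q(w)}{\varphi_m(w)}\Big|=\rho_{m-3}\rho_{m-2}\rho_{m-1}\Big|\frac{\psi_{m-3}(\bar w)}{\psi_m(w)}\Big|
\ \ge\ \frac{t^6}{8\kappa^3(2+t)^9}\,\Big|\frac{p(\bar w)}{p(w)}\Big| .
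\]
The first claim follows, since $96(1+t)(2+t)^9<10^5$ for $t\le1/8$.

Finally, for $w=(1+t)e^{i\theta}$,
\[
\log\Big|\frac{p(\bar w)}{p(w)}\Big|=\sum_{r\ge1}\frac{2\im\tr U^r}{r(1+t)^r}\,\sin r\theta .
\]
This odd function is bounded in modulus by $\log\mm(t)$, so each of its coefficients is bounded by $(4/\pi)\log\mm(t)$. For $t=1/(8r)$ we obtain
\[
\log\mm(t)\ge\frac\pi2e^{-1/8}\,\frac{|\im\tr U^r|}{r}\ge\frac43\,\frac{|\im\tr U^r|}r ,
\]
and it remains to note that $10^5\cdot8^7<10^{12}$.
\end{proof}

A measure on $\mathbb T$ is symmetric about the real axis if and only if all its moments are real. So, if the eigenvalue distributions of a sequence of matrices converge weakly to a nonsymmetric measure, $\kappa$ grows exponentially with $n$. This holds even when the limit is supported on the whole circle. By Corollary \ref{first} the mean square amplification also grows exponentially.

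The converse holds for finite perturbations. Let
\[
\delta=\min_{k\ne l}|\lambda_k-\lambda_l|,\qquad a=\min_k|\B v_k^H\B z| .
\]

\begin{thm}\label{upper}
Let $U$ be unitary of order $n\ge9$, let $\B z$ be cyclic, and set $\Theta=n^4\,\mm(\delta/n)^2/(a\delta)^2$. There are absolute constants $c,C>0$ such that
\[
\ell_j(E)\le C\Theta\|E\|,\qquad1\le j\le J,
\]
for every Hermitian $E$ with $\|E\|\le c\,\Theta^{-2}$. In particular $\kappa\le C\Theta$.
\end{thm}
\begin{proof}
Put $t=\delta/n$, $\mm=\mm(t)$ and $p_i=p/(\zeta-\lambda_i)$. Note that $\delta\le2\pi/n<1$.

\emph{Step 1.} For all $i$ and $l$,
\begin{equation}\label{pi}
|p_i(w)|\le e\,\mm\,|p'(\lambda_l)|\qquad\text{if }|w-\lambda_l|\le t\ \text{ or }\ w=\bar\lambda_l .
\end{equation}
In the first case $\lambda_l$ is the eigenvalue nearest to $w$, so $|p_i(w)|\le|p_l(w)|\le(1+1/n)^n|p'(\lambda_l)|$. In the second case we use that moving a point of $\mathbb T$ radially outwards increases its distance from every point of $\mathbb T$:
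\[
t\,|p_i(\bar\lambda_l)|\le|p((1+t)\bar\lambda_l)|\le\mm\,|p((1+t)\lambda_l)|\le e\,\mm\,t\,|p'(\lambda_l)| .
\]

\emph{Step 2.} Let $2j<n$, let $f\in\Lp_j$ with $\|f\|_\mu=1$, and let $\B y\perp\K_j$ be a unit vector with components $y_k=\B v_k^H\B y$. We claim that for all $i$ and $k$
\begin{equation}\label{dd}
|y_k|\,|f[\lambda_i,\omega]|\le\frac{Cn\,\mm^2}{a^2\delta}\qquad\text{if }|\omega-\lambda_k|\le t\ \text{ or }\ \omega=\bar\lambda_k .
\end{equation}
Set $c_l=\bar y_l(\B v_l^H\B z)\lambda_l^{1-j}$ and $q=\sum_lc_lp_l$. Then $\sum|c_l|\le1$, and $\sum c_l\lambda_l^s=0$ for $0\le s<2j$. Expanding $q/p$ at infinity shows that $\deg q\le n-1-2j$. Define $\hat q(\zeta)=q(\zeta-\omega+\lambda_k)$ in the first case of \eqref{dd} and $\hat q(\zeta)=\overline{q(\bar\zeta)}$ in the second. In both cases, by \eqref{pi},
\[
|\hat q(\lambda_l)|\le e\,\mm\,|p'(\lambda_l)|\quad\text{for all }l,\qquad|\hat q(\omega)|=|q(\lambda_k)|\ge a\,|y_k|\,|p'(\lambda_k)| .
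\]
The polynomial $F=\zeta^{j-1}f[\lambda_i,\zeta]\,\hat q(\zeta)$ has degree at most $n-3$. Hence $F=\sum b_lp_l$ with $b_l=F(\lambda_l)/p'(\lambda_l)$ and $\sum b_l=0$. Since $|f|\le1/a$ on the spectrum, $|b_l|\le2e\mm/(a\delta)$ for $l\ne i$. Therefore $\sum_l|b_l|\le4en\mm/(a\delta)$, and \eqref{pi} gives
\[
|F(\omega)|\le4e^2n\,\mm^2|p'(\lambda_k)|/(a\delta).
\]
As $|\omega|^{j-1}\ge1/2$, this proves \eqref{dd}.

Apply the maximum principle on the disk $|\omega-\lambda_k|\le t$ to
\[
f[\lambda_i,\lambda_k,\omega]=\frac{f[\lambda_i,\omega]-f[\lambda_i,\lambda_k]}{\omega-\lambda_k},
\]
or estimate this quotient directly if $\bar\lambda_k$ lies outside the disk. In either case $|y_k||f[\lambda_i,\lambda_k,\bar\lambda_k]|\le Cn^2\mm^2/(a\delta)^2$. Let $\Phi'_E$ be the derivative of $\Phi_{sE}$ at $s=0$. By \eqref{id2}, for every matrix $E$,
\begin{equation}\label{flag}
\|(I-P_j)\Phi'_Ef\|\le Cn^3\mm^2(a\delta)^{-2}\|E\| .
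\end{equation}

\emph{Step 3.} We pass to finite perturbations by a linearization of the kind used in \cite{CGK,PVD}. Work in an orthonormal basis adapted to the spaces $\K_j$. In it $U_H$ is block tridiagonal, and its subdiagonal blocks $B_1,\ldots,B_J$ are invertible of order 2. Let $\low(Y)$ be the part of $Y$ below the block subdiagonal. On the strictly block lower triangular matrices $X$ with zero first block column, define $\mathcal TX=\low(XU_H-U_HX)$.

The $s$-th block column of $\mathcal TX$ is $X_{s+1}B_s$ plus terms in the block columns $X_s$ and $X_{s-1}$. So $\mathcal T$ is a block triangular bijection onto the range of $\low$, and $\|B_s^{-1}\|\le\|\mathcal T^{-1}\|$, where matrices carry the Frobenius norm.

If $X=\mathcal T^{-1}\low(E)$, then $(I+sX)^{-1}(U_H+sE)(I+sX)$ is block upper Hessenberg up to $O(s^2)$, and $I+sX$ fixes $\B z$ and $U\B z$. Hence $(I-P_j)(I+sX)^{-1}\Phi_{sE}f=O(s^2)$ for $f\in\Lp_j$. That is, $(I-P_j)X\Phi_0f=(I-P_j)\Phi_E'f$. Thus \eqref{flag} bounds every column of $X$, and
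\[
\|\mathcal T^{-1}\|\le\beta:=C\Theta/\sqrt n,\qquad\beta\ge1 .
\]
Now write
\[
\tilde H:=(I+X)^{-1}(U_H+E)(I+X)=U_H+E+[U_H,X]+\mathcal R(X),
\]
where $\mathcal R(X)=(I+X)^{-1}([E,X]-X[U_H,X])$. If $\|X\|_F\le1/2$, then $\|\mathcal R(X)\|_F\le4\|E\|_F\|X\|_F+8\|X\|_F^2$. For $c$ small, $\beta^2\|E\|_F$ is small, so $X\mapsto\mathcal T^{-1}\low(E+\mathcal R(X))$ maps the ball $\|X\|_F\le2\beta\|E\|_F$ into itself. By Brouwer's theorem it has a fixed point.

For this $X$ we have $\low(\tilde H)=0$ and $\|\tilde H-U_H\|\le C\beta\|E\|_F<1/\beta$, so the first $J$ subdiagonal blocks of $\tilde H$ are invertible. It follows that $\K_j(E)=(I+X)\K_j$ for $j\le J+1$. Since $U\K_j\subseteq\K_{j+1}$, we conclude that $\ell_j(E)\le C\|X\|\le C\Theta\|E\|$.
\end{proof}

Since $\delta/n\le1/8$, the two theorems give the following criterion.

\begin{corollary}
Consider a family of pairs $(U,\B z)$, $n\ge9$, for which $1/\delta$ and $1/a$ are bounded by a polynomial in $n$. Then $\kappa$ is bounded by a polynomial in $n$ if and only if $\mm(\delta/n)$ is. In particular $\kappa$ is polynomially bounded if the matrices are real orthogonal.
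\end{corollary}

\section{The number of reliable steps}

Theorem \ref{lower} is a first order statement. We now show, for spectra on arcs, that the leakage really reaches order one, and we determine when it does. Cyclicity of $\B z$ is no longer needed.

Fix a finite union $\Sigma\subseteq\mathbb T$ of nondegenerate closed arcs, and let $\bar\Sigma$ be its reflection in the real axis. Let $g$ be the Green function of $\Sigma$ with pole at infinity, and set
\[
\gamma=2\max_{\omega\in\bar\Sigma}g(\omega).
\]
Then $\gamma=0$ if and only if $\Sigma=\bar\Sigma$. We write $\|f\|_\Sigma=\max_\Sigma|f|$. The next hypothesis, and its use through Markov's inequality, are modelled on \cite{CT}.

\begin{definition}
A probability measure $\sigma$ is \emph{$(K,h)$-even} on $\Sigma$ if $|I|/K\le\sigma(I)\le K|I|$ for every arc $I\subseteq\Sigma$ of length $|I|\ge h$, with or without its endpoints.
\end{definition}

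For instance, equal masses at $n$ equispaced points of an arc form an even measure, with $K$ fixed and $h=O(1/n)$. In this section $c,C$, and the constants implied by $\asymp$, depend only on $\Sigma$ and $K$.

\begin{thm}\label{steps}
Let the spectrum of $U$ lie in $\Sigma$, and let $\mu$ and $\nu=\frac1n\sum_k\delta_{\lambda_k}$ be $(K,h)$-even on $\Sigma$.
\begin{itemize}
\item[(a)] If $hj^3\le c$, then $\ell_j(E)\le Cj^7e^{\gamma j}\|E\|$ for every Hermitian $E$.
\item[(b)] Let $\gamma>0$, $0<\varepsilon\le c$, $\Lambda=\log(1/\varepsilon)$ and $h\Lambda^3\le c$. There is an index $j_*$ with $|j_*-\Lambda/\gamma|\le C\log\Lambda$ such that, with probability at least $1-Ch\Lambda^3$,
\[
\ell_j(\varepsilon G)\ge c\,j^{-1}e^{\gamma j}\varepsilon\quad(C\le j\le j_*),\qquad\ell_{j_*}(\varepsilon G)\ge c .
\]
\end{itemize}
\end{thm}

We use three classical facts. First, $g$ is H\"older continuous with exponent $1/2$, by comparison with a single arc and the maximum principle. The Bernstein--Walsh inequality $|q(\zeta)|\le e^{g(\zeta)\deg q}\|q\|_\Sigma$ for polynomials \cite{Ran} then gives
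\begin{equation}\label{bw}
|f(\zeta)|\le Ce^{2jg(\omega)}\|f\|_\Sigma\qquad(f\in\Lp_j,\ \omega\in\mathbb T,\ |\zeta-\omega|\le1/(2j^2)).
\end{equation}
By Cauchy's formula this implies Markov's inequality $\|f'\|_\Sigma\le Cj^2\|f\|_\Sigma$.

Second, the monic Chebyshev polynomials of $\Sigma$ satisfy $\|T_m\|_\Sigma\le C\,\mathrm{cap}(\Sigma)^m$ \cite[\S11]{Widom}. Their zeros lie in the convex hull of $\Sigma$. Outside that hull, $mg-\log(|T_m|/\|T_m\|_\Sigma)$ is nonnegative and harmonic, and it is at most $\log C$ at infinity. For a fixed $\omega\in\mathbb T\setminus\Sigma$, Harnack's inequality gives
\begin{equation}\label{cheb}
|T_m(\omega)|\ge c_\omega\,e^{mg(\omega)}\|T_m\|_\Sigma .
\end{equation}

Third, by Rakhmanov's lemma \cite[\S4.3]{Simon}, a measure on $\mathbb T$ with a nonzero absolutely continuous part has $\inf_m\rho_m>0$.

\begin{lem}\label{sample}
If $\sigma$ is $(K,h)$-even on $\Sigma$ and $hj^3\le c$, then for $f\in\Lp_j$
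\[
\int_\Sigma|f|^2d\sigma\ \asymp\ \int_\Sigma|f|^2|d\zeta|\ \ge\ c\,j^{-2}\|f\|_\Sigma^2 .
\]
\end{lem}
\begin{proof}
By Markov's inequality, $|f|\ge\|f\|_\Sigma/2$ on a subarc of length $c/j^2$. This gives the last bound. Partition $\Sigma$ into arcs of length between $h$ and $2h$, and on each of them replace $f$ by one of its values. The two integrals are comparable for this step function. Its uniform distance from $f$ is at most $Chj^2\|f\|_\Sigma\le Chj^3(\int_\Sigma|f|^2|d\zeta|)^{1/2}$, which can be absorbed when $hj^3$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{steps}]
For a finite union of arcs $S$, let $\Gamma(S)$ be the oriented boundary of its $1/(2j^2)$-neighbourhood. Its length is bounded uniformly in $j$. Outside the neighbourhood of $\Sigma\cup\bar\Sigma$, the matrix
\[
(\zeta+\zeta^{-1}-U_H)^{-1}=\zeta(\zeta-U)^{-1}(\zeta-U^H)^{-1}
\]
has norm at most $6j^4$. So for $\|E\|\le1/(12j^4)$ that neighbourhood contains all poles of
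\[
\B r_E(\zeta)=(\zeta+\zeta^{-1}-U_H-E)^{-1}(U-\zeta^{-1})\B z ,
\]
and we have
\[
\Phi_Ef=\frac1{2\pi i}\int_{\Gamma(\Sigma\cup\bar\Sigma)}f(\zeta)\,\B r_E(\zeta)\,\frac{d\zeta}\zeta .
\]
Indeed, the integral satisfies the first two relations in \eqref{char} because $\B r_E(0)=-\B z$ and $\zeta\B r_E(\zeta)\to U\B z$ at infinity. It satisfies the third by Cauchy's theorem.

Note that $\B r_0(\zeta)=(\zeta-U)^{-1}U\B z$. By \eqref{bw} and Lemma \ref{sample}, $|f|\le Cje^{\gamma j}\|f\|_\mu$ on the contour for $f\in\Lp_j$. The Neumann series therefore gives
\begin{equation}\label{zero}
\|\Phi_Ef-f(U)\B z\|\le Cj^7e^{\gamma j}\|E\|\,\|f\|_\mu
\end{equation}
and, with an error of norm at most $Cj^{11}e^{\gamma j}\|E\|^2\|f\|_\mu$,
\begin{equation}\label{one}
\Phi_Ef\approx f(U)\B z+\frac1{2\pi i}\int_{\Gamma(\Sigma\cup\bar\Sigma)}f(\zeta)(\zeta-U)^{-1}(\zeta-U^H)^{-1}E\,\B r_0(\zeta)\,d\zeta .
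\end{equation}

In (a) we may assume that $j^7e^{\gamma j}\|E\|$ is small, since $\ell_j\le1$. Then \eqref{zero}, used on $\Lp_{j+1}$, gives $\|\Phi_Ef\|\ge\|f\|_\mu/2$ and $\|U\Phi_Ef-\Phi_E(\zeta f)\|\le Cj^7e^{\gamma j}\|E\|\|f\|_\mu$ for $f\in\Lp_j$. This proves (a).

For (b) put $E=\varepsilon G$ and $N=\lceil2\Lambda/\gamma\rceil$. Evenness of $\nu$ implies $n\ge c/h$. We shall discard the event $\|G\|>3$, whose probability is well known to be at most $Ce^{-cn}$.

\emph{Step 1: the reflected component.} Cutting $\bar\Sigma$ into short arcs, write $\bar\Sigma=\Sigma_1\cup\Sigma_2$, where $\Sigma_1$ and $\Sigma_2$ are finite unions of nondegenerate closed arcs, $d:=\mathrm{dist}(\Sigma_1,\Sigma)>0$, and $2g\le\gamma/2$ on $\Sigma_2$. The set $\Sigma_2$ may be empty. Let $\mathcal I=\{k:\bar\lambda_k\in\Sigma_1\}$ and $\Pi=\sum_{k\in\mathcal I}\B v_k\B v_k^H$.

If the integral in \eqref{one} is multiplied by $I-\Pi$, its contour can be replaced by $\Gamma(\Sigma\cup\Sigma_2)$. If it is multiplied by $\Pi$ and $j\ge C$, it equals the integral over $\Gamma(\Sigma)$ plus the residues in $\Sigma_1$. On both new contours $|f|\le Cje^{\gamma j/2}\|f\|_\mu$. The residues add up to $f(U^H)\B b$, where
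\[
\B b=\sum_{k\in\mathcal I}\frac{\B v_k^HE\,\B r_0(\bar\lambda_k)}{\bar\lambda_k-\lambda_k}\,\B v_k .
\]
Consequently, for $\|G\|\le3$, $C\le j\le N$ and $f\in\Lp_j$,
\begin{equation}\label{ghost}
\|\Phi_Ef-f(U)\B z-f(U^H)\B b\|\le\eta_j\|f\|_\mu,\qquad\eta_j=C\big(j^7e^{\gamma j/2}\varepsilon+j^{11}e^{\gamma j}\varepsilon^2\big).
\end{equation}

\emph{Step 2: concentration.} By \eqref{gue}, the Gaussian variables $\B v_k^H\B b$, $k\in\mathcal I$, have a diagonal covariance matrix. Their variances are $\tau_k\asymp\varepsilon^2/n$, because $d\le|\bar\lambda_k-\lambda_k|\le2$ and $1/2\le\|\B r_0(\bar\lambda_k)\|\le1/d$. Let $\tau=\sum_{k\in\mathcal I}\tau_k\delta_{\bar\lambda_k}$. Lemma \ref{sample}, applied on $\Sigma_1$ to the reflection of $\nu$, gives
\begin{equation}\label{tau}
c\,j^{-1}\varepsilon\|f\|_{\Sigma_1}\le\|f\|_\tau\le C\varepsilon\|f\|_{\Sigma_1}\qquad(f\in\Lp_j,\ j\le N).
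\end{equation}
Let $f_1,\ldots,f_{2N}$ be a $\tau$-orthonormal basis of $\Lp_N$, and put $s_k=\tau_k\sum_i|f_i(\bar\lambda_k)|^2$. Then $\sum s_k=2N$, and $s_k\le CN^2/n$ by \eqref{tau}.

The vector $\xi=(\B v_k^H\B b/\sqrt{\tau_k})_{k\in\mathcal I}$ has the form $W\B x$, with $\B x$ a real standard Gaussian vector and $WW^H=I$. So $\mathrm{Var}(\xi^HD\xi)\le2\|D\|_F^2$ for every matrix $D$. For the matrix $V$ with columns $f_i(U^H)\B b$ we obtain
\[
\Ex\|V^HV-I\|_F^2\le2\sum_ks_k^2\le\frac{CN^3}n,\qquad\Ex\|P_NV\|_F^2=\sum_ks_k\|P_N\B v_k\|^2\le\frac{CN^3}n .
\]
Thus, with probability at least $1-Ch\Lambda^3$, both norms are at most $1/10$ and $\|G\|\le3$. On this event, for all $f,u\in\Lp_N$,
\begin{equation}\label{orth}
\tfrac12\big(\|f\|_\mu^2+\|u\|_\tau^2\big)\le\|f(U)\B z+u(U^H)\B b\|^2\le2\big(\|f\|_\mu^2+\|u\|_\tau^2\big).
\end{equation}

\emph{Step 3: growth.} Let $\theta_j=\max\{\|f\|_\tau:\ f\in\Lp_j,\ \|f\|_\mu=1\}$. Then
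\begin{equation}\label{theta}
c\,j^{-1}e^{\gamma j}\varepsilon\le\theta_j\le Cje^{\gamma j}\varepsilon,\qquad\theta_{j+1}\le C\theta_j\qquad(j<N).
\end{equation}
The upper bound follows from \eqref{bw}, \eqref{tau} and Lemma \ref{sample}. For the lower bound take $f=\zeta^{1-j}T_{2j-1}$ in \eqref{tau}, and use \eqref{cheb} at a point of $\Sigma_1$ where $2g=\gamma$.

For the last inequality, recall that $\rho_m=\|\psi_{m+1}\|_\mu/\|\psi_m\|_\mu$ is a ratio of minimal norms of monic polynomials. By Lemma \ref{sample} it is comparable with the same ratio for arc length on $\Sigma$. Rakhmanov's lemma then gives $\rho_m\ge c$ for $m\le2N-2$, and so $|\varphi_{m+1}|\le C|\varphi_m|$ on $\mathbb T$ by \eqref{szego}. Multiplication by powers of $\zeta$ preserves both norms. Hence $\theta_{j+1}\le\theta_j+\|\varphi_{2j}\|_\tau+\|\varphi_{2j+1}\|_\tau\le\theta_j+C\|\varphi_{2j-1}\|_\tau\le C\theta_j$.

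Let $j_*$ be the first index with $\theta_{j_*}\ge1$. By \eqref{theta}, $|j_*-\Lambda/\gamma|\le C\log\Lambda$, and $\theta_j\le C$ for $j\le j_*+1$.

\emph{Step 4: leakage.} Let $C\le j\le j_*$, and choose $f\in\Lp_j$ with $\|f\|_\mu=1$ and $\|f\|_\tau=\theta_j$. Every vector of $\K_{j+1}(E)$ has the form $\Phi_E(\zeta f+u)$ with $u\in\Lp_{j+1}$. Put
\[
\tilde u=u+(\zeta-\zeta^{-1})f,\qquad\Delta^2=\|u\|_\mu^2+\|\tilde u\|_\tau^2 .
\]
By \eqref{ghost}, $\Phi_E(\zeta f+u)-U\Phi_Ef$ differs from $u(U)\B z+\tilde u(U^H)\B b$ by at most $\eta_{j+1}(2+\Delta)$. Since $|\zeta-\zeta^{-1}|\ge d$ on $\Sigma_1$,
\[
d\,\theta_j\le\|\tilde u\|_\tau+\|u\|_\tau\le(1+\theta_{j+1})\Delta\le C\Delta .
\]
Moreover $\eta_{j+1}/\theta_j\le C(j^8e^{-\gamma j/2}+j^{12}\varepsilon)$, which is as small as we wish for $j\ge C$ and $\varepsilon\le c$. So \eqref{orth} gives, for every $u$,
\[
\|\Phi_E(\zeta f+u)-U\Phi_Ef\|\ge\Delta/2-2\eta_{j+1}\ge c\,\theta_j .
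\]
As $\|\Phi_Ef\|\le C$, we conclude that $\ell_j(E)\ge c\,\theta_j$. Both bounds in (b) follow.
\end{proof}

The rate is explicit for the arc $\Sigma=\{e^{i\theta}:|\theta-\pi/2|\le\vartheta\}$, $0<\vartheta<\pi$. This arc is the full preimage of $[-1,1]$ under $x=(2\sin\theta-1-\cos\vartheta)/(1-\cos\vartheta)$, so $\cosh2g=|x|$ on $\mathbb T\setminus\Sigma$. The maximum is attained at $-i$, and
\[
e^\gamma=\cot^2(\vartheta/4).
\]
For the upper half circle $e^\gamma=3+2\sqrt2$, and for $\varepsilon=10^{-16}$ the leading term $\Lambda/\gamma$ is about 21 steps. In general, a preliminary rotation $U\to e^{i\phi}U$ can make $\gamma$ vanish if and only if $\Sigma$ has an axis of symmetry. Step 3 also shows that the $\rho_m$ stay bounded away from zero, so the failure is not caused by a near breakdown.

Our last statement does not rely on any model of rounding errors. It concerns the procedure {\bf Unitary\_CMV\_Reduction} of \cite{BDG}. On input $A$, that procedure obtains its transformations from QR factorizations of $[\B z|A\B z]$ and of the blocks $(i-2\colon i,\ 2k-1\colon 2k)$, $i\ge2k+3$, of the current matrix $A+A^H$. We assume that the QR routine, like the usual Householder and Givens routines, returns a diagonal matrix of signs when its input is upper triangular with real diagonal.

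\begin{corollary}\label{fp}
There are absolute constants $c,C>0$ with the following property. For every unit roundoff $\varepsilon\le c$ there is a floating point matrix $A$, of even order $n\le C\log^3(1/\varepsilon)$ and within $C\sqrt n\,\varepsilon$ of a unitary matrix, on which the procedure with $\B z=\B e_1$ returns a matrix at distance at least $c$ from every block tridiagonal matrix with $2\times2$ blocks.
\end{corollary}
\begin{proof}
Take $U$ with $n\asymp\Lambda^3$ equispaced eigenvalues on the upper half circle, and $\B z$ with equal weights. Take $E=\varepsilon G$ in the event of Step 2, which has positive probability when $n/\Lambda^3$ is large. Band reduction gives a unitary $Q$ with $Q\B e_1=\B z$, whose first two columns span $\K_1$, such that $Q^H(U_H+E)Q$ is pentadiagonal. By \eqref{ghost} and \eqref{orth}, $\Phi_E$ is injective on $\Lp_{j_*+1}$. So the first $2j$ columns of $Q$ span $\K_j(E)$ for $j\le j_*+1$.

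Put $F=\frac12(E+\B z\B z^HE-E\B z\B z^H)$ and $A=Q^H(U+F)Q$. Then $\|F\|\le5\varepsilon$, $F+F^H=E$, and $F\B z$ is a multiple of $\B z$. Hence $A+A^H$ is pentadiagonal and $A\B e_1\in\langle\B e_1,\B e_2\rangle$. By adjusting the phases of columns $2,\ldots,n$ of $Q$ we make $A_{21}$ and the outer diagonals of $A+A^H$ real. All these properties survive rounding the entries of $A$ to nearest, because such rounding commutes with changes of sign.

Every matrix factored by the procedure is now upper triangular with real diagonal, so the output is $A$ up to a similarity by signs. But the block $(2j_*+3\colon n,\,1\colon 2j_*)$ of $A$ has norm at least $\ell_{j_*}(E)-C\sqrt n\,\varepsilon\ge c$.
\end{proof}

Discarding the out-of-band entries does not repair the result. If entries of Frobenius norm $\ell$ are removed from a unitary matrix, Schur's inequality shows that the remaining matrix has an eigenvalue with $|\lambda|^2\le1-\ell^2/n$.

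\section{Conclusion and future work}

The Hermitian part of a unitary matrix does not distinguish $\lambda$ from $\bar\lambda$. Errors committed in its reduction are therefore propagated by Laurent polynomials evaluated on the reflected spectrum, where they need not be small. For real orthogonal matrices with separated eigenvalues and weights that are not too small, the amplification is polynomial. For a markedly nonsymmetric spectrum it is exponential, and reductions that annihilate entries of $U$ itself, such as those of \cite{BE,GR,KN}, should be preferred.

Some questions remain open. Theorems \ref{lower} and \ref{upper} bound $\kappa$ by the powers $1/4$ and $2$ of $\mm$, and we have not determined the best exponents. We have proved leakage of order one only for spectra on arcs, not for a nonsymmetric density on the whole circle. It would also be interesting to extend Lemma \ref{ident} to the block CMV reduction of \cite{GR} and to the matrices with spectrum on a conic treated in \cite{BDG2}.

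\end{document}
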